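# Chi-square limits of the adaptive de-biased deviance for stationary assemblies of fixed size: a short proof by cancellation

Claude

*Autonomous unpublished manuscript*

## Abstract

Mukherjee and Babadi test for higher-order coordination among neurons by comparing two greedily estimated marked point process models. Their main theorem gives the limit of the de-biased deviance difference as the forgetting factor tends to one: chi-square under the null hypothesis, and non-central chi-square under local alternatives. This paper gives a short proof of that theorem and of the accompanying normal limit for de-sparsified estimates. The setting is a time-invariant model of fixed dimension with non-random null values. The parameter is $s$-sparse up to an error $o((1-\beta)^{1/3})$, where $\beta$ is the forgetting factor, and the estimates come from $O(s\log s)$ greedy iterations on the exact likelihood. One differentiation shows that both estimates can be replaced by the same deterministic point, where the log-likelihoods cancel. The required accuracy of the greedy estimates is proved by a direct count.

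## Author summary

To decide whether neurons fire together more or less often than chance predicts, one can compare a model that allows coordination with one that forbids it. Greedy fitting seems to complicate this comparison, because the two fits may select different parameters. However, the bias correction in the test statistic removes almost all dependence on the fits. For long stationary recordings and prescribed null values, the distribution of the statistic then follows by completing a square.

## Introduction

Simultaneous spikes may reflect coordination within a neuronal assembly, or they may be coincidences. Point process models with a separate rate for each spiking pattern make the distinction testable [1, 2]. Mukherjee and Babadi [3, 4] adapted such models to single recordings. They discount past data with a forgetting factor and estimate sparse parameters by adaptive orthogonal matching pursuit (AdOMP).

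Classical likelihood ratio theory [5–7] concerns unweighted likelihoods at their maximizers, so it does not apply directly. Sheikhattar et al. [8] introduced a de-biased deviance difference for weighted, $\ell_1$-regularized estimation and derived its limiting distributions. The route described in [4] first extends the de-sparsification theory of van de Geer et al. [9] to greedy estimates, and then builds on [8]. Error bounds for greedy point process estimates [10] rest in turn on Zhang's analysis of orthogonal matching pursuit [11], which Cohen, Dahmen and DeVore simplified for quadratic objectives [12].

This paper replaces that chain of results with two elementary observations. First, the derivative of the de-biased log-likelihood is quadratic in the score. Both estimates can therefore be moved to a common point, which treats the null and alternative hypotheses at once. Second, each coefficient can slow the greedy algorithm during only logarithmically many halvings of its objective gap. The only substantial outside results needed are Doeblin's bound for finite Markov chains and the martingale central limit theorem.

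The main text of [4] states its theorem but leaves the technical conditions and proof to a supplement, which was not available to me. I therefore give explicit conditions below and take the bias terms from [8]. One condition, that the null values are non-random, cannot simply be dropped. The Discussion shows that estimating them from the same data can change the limit.

## Materials and methods

This section specifies the model, the estimates and the test statistic. Table 1 collects the notation, and the S1 Appendix below contains the proofs. Unmarked norms are Euclidean.

**Table 1. Principal notation**

| Notation | Meaning |
|---|---|
| $\beta$, $W$, $k$ | Forgetting factor, window length, number of windows |
| $N=(1+\beta)/(1-\beta)$ | Effective number of windows |
| $\ell$, $g=\nabla\ell$, $H=-\nabla^2\ell$ | Weighted log-likelihood, score, negative Hessian |
| $\omega$ | True parameter |
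| $A$, $U$ | Tested and untested coordinates |
| $M$ | Number of tested coordinates |
| $\mu_0$, $\gamma=\omega_A-\mu_0$ | Null values and departure from them |
| $\bar\omega$, $\tau=\lVert\omega-\bar\omega\rVert$ | Best $s$-term approximation of $\omega$ and its error |

### Weighted likelihood of the marked process

Let $n_t\in\{0,1\}^C$ record the spikes of $C$ neurons in bin $t$. Each of the $C^*=2^C-1$ nonzero outcomes is a *mark*, and $n_t^{*(m)}$ indicates mark $m$. The covariate vector $x_t$ consists of a constant $1$ and the entries of $n_{t-1},\dots,n_{t-p}$. The choice $p=0$ gives the history-independent model.

Under a parameter $u=(u^{(1)},\dots,u^{(C^*)})\in\mathbb R^d$, the conditional log-probability of bin $t$ depends only on the pattern $z_t=(n_{t-p},\dots,n_t)$:

$$
\varphi_{z_t}(u)=\sum_m n_t^{*(m)}x_t^\top u^{(m)}-\log\Big(1+\sum_m e^{x_t^\top u^{(m)}}\Big).
$$

After $k$ windows of length $W$, the weighted log-likelihood is

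$$
\ell(u)=\sum_{t=1}^{kW}w_t\,\varphi_{z_t}(u),\qquad w_t=(1-\beta)\beta^{k-\lceil t/W\rceil}. \tag{1}
$$

### Greedy estimation of the full and reduced models

Each AdOMP iterate maximizes $\ell$ over the current support. A coordinate with the largest absolute gradient is then added to the support, and this is repeated $s^\star$ times. The initial support is arbitrary here, so it may be inherited from the previous window.

The full estimate $\hat\omega^{(F)}$ applies this procedure to all coordinates. The reduced estimate $\hat\omega^{(R)}$ holds a fixed set $A$ of $M$ coordinates at the values $\mu_0$, and applies the procedure to the remaining coordinates $U$. To test $r$th-order coordination, take $A$ to be the base rates of the marks in which exactly $r$ neurons spike, so that $M=\binom Cr$.

### De-biased statistics

Define

$$
T(u)=u+H^{-1}g,\qquad
\Phi^{(F)}(u)=2\ell+g^\top H^{-1}g,\qquad
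\Phi^{(R)}(u)=2\ell+g_U^\top H_{UU}^{-1}g_U, \tag{2}
$$

with $\ell,g,H$ evaluated at $u$. The de-sparsified estimate is $T(\hat\omega^{(F)})$. The bias of each model is $\mathcal B=\nabla\ell^\top(\nabla^2\ell)^{-1}\nabla\ell$ at its estimate, with derivatives taken in that model's free coordinates. The statistic in Eq. (19) of [4] is thus

$$
\begin{aligned}
D&=N\Big[2\big(\ell(\hat\omega^{(F)})-\ell(\hat\omega^{(R)})\big)-\big(\mathcal B^{(F)}-\mathcal B^{(R)}\big)\Big]\\
&=N\big[\Phi^{(F)}(\hat\omega^{(F)})-\Phi^{(R)}(\hat\omega^{(R)})\big].
\end{aligned} \tag{3}
$$

### Conditions for the limit

Let $s\ge1$ be a sparsity level, which may depend on $\beta$. The *target* of the full fit is $\bar\omega$, and that of the reduced fit is $(\mu_0,\bar\omega_U)$. A *truncation* of a target sets some of its free coordinates, possibly none, to zero. Put $b=W/4$.

**(C1) Stationary environment.** The integers $C,p,W$ are fixed, and $\beta\to1$ with $\beta^k\to0$. As in the analysis of [13], one parameter $\omega$ generates all bins. It may depend on $\beta$, and it converges to some $\omega^\circ\in\mathbb R^d$. The initial history is arbitrary.

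**(C2) Null values.** The vector $\mu_0$ is non-random, and $\gamma\to0$.

**(C3) Number of iterations.** The fits use

$$
s^\star\ge3\kappa s\log_2(64\kappa s^2),\qquad \kappa=b/a. \tag{4}
$$

Here $a\in(0,b]$ is any constant such that, with probability tending to one,

$$
\ell(v)\le\ell(u)+g(u)^\top(v-u)-\tfrac a2\|v-u\|^2 \tag{5}
$$

whenever each of $u,v$ is an iterate or a truncation of the target of the same fit.

Inequality (5) is restricted strong concavity. Lemma 1 proves that a suitable $a$ always exists, so (C3) only prescribes the iteration count. That count has the order $O(s\log s)$ used in [10]. No lower bound on the nonzero coefficients is assumed.

## Results

Let $\pi$ be the stationary distribution of $z_t$ under $\omega^\circ$. The Fisher information per window is

$$
\mathcal I=-W\sum_z\pi(z)\nabla^2\varphi_z(\omega^\circ).
$$

Lemma 1 shows that it is positive definite. Write $\Sigma=(\mathcal I^{-1})_{AA}$.

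### Normal limit of the de-sparsified estimate

**Theorem 1.** *Assume (C1), (C3) for the full fit, and $\tau=o(N^{-1/4})$. Then*

$$
\sqrt N\big(T(\hat\omega^{(F)})-\omega\big)\xrightarrow{d}\mathcal N(0,\mathcal I^{-1}).
$$

*Moreover, $T(\hat\omega^{(F)})$ differs from the maximizer of $\ell$ by $o_P(N^{-1/2})$.*

### Limiting distributions of the deviance difference

**Theorem 2.** *Assume (C1)–(C3) and $\tau=o(N^{-1/3})$.*

*i) If $\gamma=0$, then $D\xrightarrow{d}\chi^2(M)$.*

*ii) If $\sqrt N\gamma\to\delta$, then $D\xrightarrow{d}\chi^2(M,\nu)$, where $\nu=\delta^\top\Sigma^{-1}\delta$.*

*iii) If $\sqrt N\|\gamma\|\to\infty$, then $D/(N\gamma^\top\Sigma^{-1}\gamma)\to1$ in probability.*

Parts i) and ii) are the two assertions of the main theorem of [4], with an explicit non-centrality parameter. Part iii) shows that the power tends to one for alternatives that shrink more slowly. Both conditions on $\tau$ hold automatically when $\omega$ is $s$-sparse.

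The set $A$ is arbitrary, so Theorem 2 covers every nested hypothesis that fixes a set of coordinates. It also covers maximum likelihood fits, as used for the history-independent model. For these, take $s=d$ and start with all free coordinates in the support.

## Discussion and concluding remarks

### Relations to earlier arguments

The statistic and its limits are due to [8] and, for greedy estimates, to [3, 4]. The map $T$ is the one-step estimator associated with Le Cam [14, §5.7], and $g^\top H^{-1}g$ is the squared Newton decrement [15, §9.5]. The quadratic form left after cancellation is a version of Neyman's $C(\alpha)$ statistic [16]. The closest general result I know is that of Dufour and Tuvaandorj [17], whose corrected likelihood ratio statistic has a chi-square null limit at root-$n$ consistent estimates. The present argument obtains the corresponding insensitivity from one derivative identity, and it tolerates slower rates.

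In Lemma 2, the estimate of progress in one greedy step comes from [11, 18]. Grouping coefficients by magnitude is familiar from the iteration count for CoSaMP [19]. Combining the two avoids the nested inductions of [11] and the case analysis of [12]. Those papers obtain $O(s)$ iterations under restricted isometry, which is more than is needed here.

### Null values estimated from the data

Algorithm 1 of [4] computes $\mu_0$ from the full estimate. The null limit in Theorem 2 can fail for that choice.

Take $p=0$ and two independent neurons, each spiking with probability $q\in(0,1)$. Test the joint mark $m=3$ using maximum likelihood fits. Without additional smoothing, the algorithm sets $\mu_0=\hat\omega^{(F)}_3-\Gamma(\hat\omega^{(F)})$, where

$$
\Gamma(u)=u_3-\log\frac{e^{u_1}+e^{u_3}}{1+e^{u_2}}-\log\frac{e^{u_2}+e^{u_3}}{1+e^{u_1}}.
$$

Here $\Gamma(\omega)=0$ and $\nabla\Gamma(\omega)=(1-2q)(-1,-1,1)^\top$. The derivation of Eq. (12) below remains valid for random $\mu_0=\omega_A+O_P(N^{-1/2})$, and it gives $D=N\Gamma(\hat\omega^{(F)})^2/\Sigma+o_P(1)$.

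If $P_0,\dots,P_3$ are the four outcome probabilities, then $W\mathcal I^{-1}=\operatorname{diag}(1/P_1,1/P_2,1/P_3)+\mathbf 1\mathbf 1^\top/P_0$. The delta method therefore yields

$$
D\xrightarrow{d}\frac{(1-2q)^2}{q^2+(1-q)^2}\,\chi^2(1).
$$

The factor is close to one when spikes are rare, but it vanishes at $q=1/2$. The exact chi-square limit should thus be read as a statement about prescribed null values.

### Extensions

The inverse Hessians in (3) may be approximated, for example by nodewise regression. With $\rho=N^{-1/2}+\tau+\|\gamma\|$, the scores at both estimates are $O_P(\rho)$. An operator-norm error of $o_P(1/(N\rho^2))$ therefore changes $D$ by $o_P(1)$. For exactly sparse parameters in cases i) and ii), any consistent approximation suffices.

The proof of i) and ii) uses the greedy algorithm only to show that both estimates are within $o_P(N^{-1/3})$ of $\omega$. Any other estimates with this accuracy give the same limits, provided the reduced estimate satisfies its constraint. Growing dimension and errors from recursive approximations of (1) are not analyzed here.

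## Supporting information

### S1 Appendix. Proofs

Two textbook facts are used.

* **Doeblin's bound** [20, proof of Theorem 4.9]. Suppose that all $j$-step transition probabilities of a finite Markov chain are at least $c>0$. Then it has a unique stationary distribution. From any state, its distribution after $h$ steps is within $(1-c)^{\lfloor h/j\rfloor}$ of the stationary one in total variation.
* **Martingale central limit theorem** [21, Theorem 35.12]. Suppose that the entries of a martingale difference array are bounded by constants tending to zero. If the conditional variances in each row have a sum converging in probability to a constant $\sigma^2>0$, then the row sums converge in distribution to $\mathcal N(0,\sigma^2)$.

#### Behavior of the weighted likelihood

Let $x$ be the covariate vector of a pattern $z$, and let $\lambda$ be the vector of mark probabilities given $x$ under $u$. Differentiation gives

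$$
J_z(u):=-\nabla^2\varphi_z(u)=(\operatorname{diag}\lambda-\lambda\lambda^\top)\otimes xx^\top .
$$

The derivatives of $\varphi_z$ of orders one to three are polynomials in $\lambda$ and the binary data, so they are bounded uniformly in $u$. The same holds for $\ell$, since $\sum_t w_t\le W$. The entries of $J_z$ lie in $[-\frac14,\frac14]$, so

$$
0\le h^\top H(u)h\le b\|h\|_1^2. \tag{6}
$$

Also $\sum_zJ_z(u)\succ0$. Indeed, $\operatorname{diag}\lambda-\lambda\lambda^\top\succ0$ because every outcome, including silence, has positive probability, and the possible vectors $x$ span $\mathbb R^{1+Cp}$.

**Lemma 1.** *Under (C1):*

*a) $H(\omega)\to\mathcal I\succ0$ in probability.*

*b) $\sqrt N g(\omega)\xrightarrow{d}\mathcal N(0,\mathcal I)$.*

*c) If $\mu_0$ is bounded, there is a constant $a>0$ such that, with probability tending to one, all greedy iterates exist and (5) holds as required in (C3), whatever the initial support and iteration count.*

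*Proof.* The patterns $z_t$ form a finite Markov chain. Since $\omega$ is bounded, its $(p+1)$-step transition probabilities are at least some fixed $c>0$. Its stationary distribution $\pi_\omega$ therefore has entries at least $c$. Every limit point of $\pi_\omega$ is stationary under $\omega^\circ$, so $\pi_\omega\to\pi$.

Fix $z$ and put $e_t=\mathbf 1\{z_t=z\}-\pi_\omega(z)$. Doeblin's bound gives $|\mathbb E\,e_te_{t+h}|\le(1-c)^{\lfloor h/(p+1)\rfloor}$. Hence, for deterministic weights $v_t\ge0$,

$$
\mathbb E\Big(\sum_tv_te_t\Big)^2\le\frac{2(p+1)}c\,\big(\max_tv_t\big)\sum_tv_t .
$$

For both $v_t=w_t$ and $v_t=Nw_t^2$, the largest weight tends to zero. The totals are $W(1-\beta^k)$ and $W(1-\beta^{2k})$, respectively. In both cases, therefore,

$$
\sum_tv_t\mathbf 1\{z_t=z\}\to W\pi(z)>0\quad\text{in probability}. \tag{7}
$$

a) Apply (7) with $v_t=w_t$ to $H(\omega)=\sum_tw_tJ_{z_t}(\omega)$.

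b) Given the past, $\nabla\varphi_{z_t}(\omega)$ has mean zero and covariance $J_{z_t}(\omega)$, a matrix determined by $x_t$. Thus $\sqrt Ng(\omega)$ is a sum of martingale differences of size $O(\sqrt{1-\beta})$. By (7), their conditional covariances sum to $\sum_tNw_t^2J_{z_t}(\omega)\to\mathcal I$ in probability. Apply the central limit theorem to each linear combination of coordinates.

c) By (7), with probability tending to one every pattern has total weight at least a fixed $c'>0$ in (1). Then $\ell\le c'\sum_z\varphi_z$ and $H\succeq c'\sum_zJ_z$.

On this event, $\ell(u)\ge-K$ forces every $\varphi_z(u)$ into $[-K/c',0]$. Each $x^\top u^{(m)}$ is a difference of two such values, so $u$ lies in a ball whose radius does not depend on $\beta$. All the required maximizers therefore exist.

Every iterate has log-likelihood at least $\ell(0)$ in the full fit, or $\ell(\mu_0,0)$ in the reduced fit. Both values are bounded below by a constant. Hence all iterates and truncations lie in one fixed closed ball. On that ball $c'\sum_zJ_z\succeq aI$ for some $a\in(0,b]$, by compactness, and (5) follows. ∎

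#### Accuracy of the greedy estimates

The next lemma is deterministic and applies to either fit. Vectors and gradients in it are restricted to the free coordinates.

**Lemma 2.** *Let $\bar u$ be the target, which has at most $s$ nonzero coordinates, and let $\varepsilon>0$ satisfy $\|g(\bar u)\|\le\varepsilon$. If (4) and (5) hold, then the last iterate is within $6\varepsilon/a$ of $\bar u$.*

*Proof.* The gap $G(u)=\ell(\bar u)-\ell(u)+\varepsilon^2/a$ does not increase along the iterates. Combine (5) and (6), expanded at $\bar u$, with $\varepsilon\|h\|\le\varepsilon^2/a+a\|h\|^2/4$. For every iterate $u$ and truncation $v$, this gives

$$
G(u)\ge\tfrac a4\|u-\bar u\|^2,\qquad G(v)\le b\|v-\bar u\|_1^2+2\varepsilon^2/a. \tag{8}
$$

Fix a level $y\ge16\varepsilon^2/a$, and let $Q(y)$ count the coordinates $i$ with

$$
\frac{y}{8bs^2}<\bar u_i^2\le\frac{4y}a. \tag{9}
$$

*Claim: at most $3\kappa Q(y)$ iterates satisfy $y/2<G(u)\le y$.*

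Let $u$ be such an iterate. By (8), every coordinate above the range (9) has already been selected. Form $v$ by setting the coordinates of $\bar u$ below that range to zero. Then $G(v)\le y/4$ by (8), and at most $Q(y)$ nonzero coordinates of $v$ are unselected. Since $g(u)$ vanishes on selected coordinates, (5) gives

$$
\frac y4<\ell(v)-\ell(u)\le\sum_i\Big[g_i(u)(v_i-u_i)-\frac a2(v_i-u_i)^2\Big]\le\frac{Q(y)\|g(u)\|_\infty^2}{2a}.
$$

In particular $Q(y)\ge1$. By (6), moving only the next selected coordinate can raise $\ell$ by at least

$$
\frac{\|g(u)\|_\infty^2}{2b}>\frac y{4\kappa Q(y)}.
$$

The next iteration lowers $G$ by at least this much. The interval $(y/2,y]$ therefore contains the gaps of at most $2\kappa Q(y)+1\le3\kappa Q(y)$ iterates, as claimed.

Now sum over the levels $y=2^j\cdot16\varepsilon^2/a$, $j\ge0$. The endpoints in (9) have ratio $32\kappa s^2$, so each nonzero coordinate is counted at most $\log_2(64\kappa s^2)$ times. Hence at most $3\kappa s\log_2(64\kappa s^2)\le s^\star$ iterates have $G>8\varepsilon^2/a$. There are $s^\star+1$ iterates, including the initial one, so the last has $G\le8\varepsilon^2/a$. By (8), its distance from $\bar u$ is at most $\sqrt{32}\,\varepsilon/a$. ∎

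The full and reduced targets are within $\tau$ and $\tau+\|\gamma\|$ of $\omega$, respectively. The score is uniformly Lipschitz, and $g(\omega)=O_P(N^{-1/2})$ by Lemma 1. Lemma 2 thus gives

$$
\hat\omega^{(F)}=\omega+O_P(N^{-1/2}+\tau),\qquad
\hat\omega^{(R)}=\omega+O_P(N^{-1/2}+\tau+\|\gamma\|). \tag{10}
$$

#### Insensitivity to the point of evaluation

**Lemma 3.** *Assume (C1), and let $N^{-1/2}\le\rho\to0$. If two random points $u,v$ both equal $\omega+O_P(\rho)$, then*

$$
T(u)-T(v)=O_P(\rho^2),\qquad \Phi^{(F)}(u)-\Phi^{(F)}(v)=O_P(\rho^3).
$$

*If also $u_A=v_A$, then $\Phi^{(R)}(u)-\Phi^{(R)}(v)=O_P(\rho^3)$.*

*Proof.* Put $h=u-v$, and let a prime denote differentiation along the segment $v+\theta h$, $0\le\theta\le1$. By Lemma 1 and the bounded derivatives of $\ell$, uniformly on this segment,

$$
g=O_P(\rho),\qquad H=\mathcal I+o_P(1),\qquad (H^{-1})'=-H^{-1}H'H^{-1}=O_P(\rho).
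$$

Since $\ell'=g^\top h$ and $g'=-Hh$, the leading terms cancel when (2) is differentiated:

$$
\begin{aligned}
T'&=h-h+(H^{-1})'g=O_P(\rho^2),\\
(\Phi^{(F)})'&=2g^\top h-2g^\top h+g^\top(H^{-1})'g=O_P(\rho^3).
\end{aligned}
$$

Integrate over $\theta$. When $h_A=0$, the same calculation applies to $\Phi^{(R)}$, with $g_U$ and $H_{UU}$ in place of $g$ and $H$. ∎

#### Proofs of the theorems

Lemma 1 and Slutsky's theorem give

$$
Z:=\sqrt N\big(T(\omega)-\omega\big)=H(\omega)^{-1}\sqrt Ng(\omega)\xrightarrow{d}\mathcal N(0,\mathcal I^{-1}). \tag{11}
$$

*Proof of Theorem 1.* Take $\rho=N^{-1/2}+\tau=o(N^{-1/4})$. By (10) and Lemma 3, $T(\hat\omega^{(F)})=T(\omega)+o_P(N^{-1/2})$, so (11) gives the limit. The maximizer of $\ell$ is a fixed point of $T$, and it is the greedy estimate with $s=d$ and full initial support. It therefore also equals $T(\omega)+o_P(N^{-1/2})$. ∎

*Proof of Theorem 2.* Take $\rho=N^{-1/2}+\tau+\|\gamma\|$ and $u_0=(\mu_0,\omega_U)$. By (10) and Lemma 3, both estimates in (3) may be replaced by $u_0$ at a cost of $O_P(N\rho^3)$. The log-likelihoods then cancel, leaving

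$$
D=N\big(g^\top H^{-1}g-g_U^\top H_{UU}^{-1}g_U\big)+O_P(N\rho^3),
$$

with $g$ and $H$ evaluated at $u_0$. Put $h=H^{-1}g=T(u_0)-u_0$. Substituting $g=Hh$ gives

$$
g^\top H^{-1}g-g_U^\top H_{UU}^{-1}g_U=h_A^\top\big(H_{AA}-H_{AU}H_{UU}^{-1}H_{UA}\big)h_A .
$$

The matrix on the right is the inverse of $(H^{-1})_{AA}$, so it converges in probability to $\Sigma^{-1}$. Lemma 3 also gives $h_A=T(\omega)_A-\mu_0+O_P(\rho^2)$. Therefore

$$
D=Y^\top\big(\Sigma^{-1}+o_P(1)\big)Y+O_P(N\rho^3),\qquad
Y=Z_A+\sqrt N\gamma+O_P(\sqrt N\rho^2). \tag{12}
$$

If $\sqrt N\gamma\to\delta$, then $\rho=o(N^{-1/3})$ and both remainders vanish. By (11), $Y\xrightarrow{d}\mathcal N(\delta,\Sigma)$, and hence $D\xrightarrow{d}\chi^2(M,\delta^\top\Sigma^{-1}\delta)$. This proves ii), and $\delta=0$ gives i).

If $\sqrt N\|\gamma\|\to\infty$, then $\gamma\to0$ and $\tau=o(N^{-1/3})$ imply $N\rho^3=o(N\|\gamma\|^2)$ and $Y=\sqrt N\gamma+o_P(\sqrt N\|\gamma\|)$. Dividing (12) by $N\gamma^\top\Sigma^{-1}\gamma$ proves iii). ∎
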